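# Necessary and Sufficient Conditions for Quadratic Growth in Minimum-Time Stochastic Optimal Control under Mean Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study Yang's stochastic control problem, in which the system stops when the mean of a mean-field target process first reaches zero. The known maximum principle for this problem is a first-order necessary condition. We strengthen it to a necessary and sufficient condition for local optimality with quadratic growth, and we identify the best growth constant. It is the minimum of a Weierstrass constant and the lower bound of a second variation in which the terminal time is a variable. The diffusion is controlled, and the control domain is compact but need not be convex. We assume $C^2$ coefficients with bounds on their derivatives, transversal arrival, and a condition of strict complementarity type. Arrival exactly at the deadline also requires a sign condition and a controllability condition. As an application, we prove that Yang's portfolio strategy is a strict local minimizer.

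**Keywords**: minimum-time; stochastic maximum principle; second-order conditions; quadratic growth

**MSC2010**: 93E20; 49K45

## 1 Introduction

An investor who leaves the market once expected wealth reaches a given level chooses the strategy and the horizon together. Because the horizon moves with the strategy, the problem need not be convex, and a solution of the first-order conditions need not be a local minimizer.

With a fixed terminal time, the stochastic maximum principle is classical; see Peng [8] and the monograph [15]. Second-order necessary conditions are given in [3, 5, 16]. Pfeiffer [9] showed that a solution of a problem with constraints on the terminal law solves a standard problem with linearized cost. Dependence on the law of the control is treated in [1]. For deterministic systems, necessary and sufficient second-order conditions are developed in [2, 7], and sufficient conditions with free final time in [6].

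Terminal times defined by a mean constraint were introduced by Yang [13]. Shi and Yang [11] allowed non-convex control domains, and Wang and Yang [12] considered recursive costs. In [14], Yang added to the controlled diffusion $X^u$ a target process
$$
dY^u=h\big(\mathbb E[X^u],X^u,\mathbb E[b(X^u,u)],u\big)dt+g\big(\mathbb E[X^u],X^u,u\big)dW,\qquad Y^u(0)=y_0>0,
$$
and considered the minimization of
$$
J(u)=\mathbb E\Big[\int_0^{\tau^u}f(X^u,u)\,dt+\Psi(X^u(\tau^u))\Big],\qquad 
\tau^u=\inf\{t\in[0,T]:\mathbb E[Y^u(t)]\le0\}\wedge T .
$$
The main result, [14, Theorem 2.6], is a first-order necessary condition for convex control domains. General sufficient conditions are left open there, and we know of no second-order theory for this problem.

We prove the formula
$$
\liminf_{0<\delta(u)\to0}\frac{J(u)-J(\bar u)}{\delta(u)^2}=\min\{\gamma_W,\gamma_Q\}.\tag{1.1}
$$
Here $\delta(u)$ measures the change of terminal time together with the $L^2$ distance to $\bar u$ after a change of clock. The constant $\gamma_Q$ comes from an explicit quadratic form, and $\gamma_W$ from an unconstrained functional with fixed horizon. The result improves on [14] in three ways.

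(i). Local optimality forces both constants to be nonnegative, and quadratic growth holds exactly when both are positive.

(ii). The control domain may be non-convex, and the terminal time need not be a Lebesgue point.

(iii). For a class of targets containing linear ones and those of the form $\Phi(\mathbb E[X^u],X^u)$, the constant $\gamma_W$ is the global growth constant of one classical control problem.

In return, we require a compact control domain and $C^2$ data with bounds on their derivatives. Formula (1.1) also needs transversal arrival and a condition of strict complementarity type. If the target is first reached at $T$, it needs a sign condition on the multiplier and a controllability condition.

Several ideas are borrowed. Rescaling time and decomposing perturbations come from the deterministic theory [2, 6, 7]. Curvature terms and the separate treatment of weakly null sequences appear in [4, 10]. Mixing controls by means of an early Brownian event is used in [9]. Our task is to combine them with a controlled diffusion and a first hitting time, where a needle variation near the end can stop the system early.

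Section 2 formulates the problem and states the results. Section 3 proves the maximum principle, and Section 4 proves (1.1). Section 5 contains examples, Section 6 treats the portfolio problem, and Section 7 concludes.

## 2 Formulation

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F(t)\}$. Let $\mathcal U[0,t]$ be the set of progressive $U$-valued processes on $[0,t]$. The state solves
$$
dX^u=b(X^u,u)\,dt+\sigma(X^u,u)\,dW,\qquad X^u(0)=x_0\in\mathbb R^m .
$$
We write $h=h(\mu,x,\beta,u)$, $\mu^u=\mathbb E[X^u]$ and $\beta^u=\mathbb E[b(X^u,u)]$. Then
$$
\mathbb E[Y^u(t)]=y_0+\int_0^tG^u(r)\,dr,\qquad G^u=\mathbb E[h(\mu^u,X^u,\beta^u,u)].
$$

**Assumption 2.1.** The set $U\subset\mathbb R^k$ is compact and has at least two points. The functions $b,\sigma,f,h,\Psi$ are $C^2$ on the whole Euclidean spaces, with bounded second derivatives. The first derivatives of $b,\sigma$ are bounded, and $g$ is measurable with linear growth. Either $f_x,h_x,\Psi_x$ are bounded, or $b_x,\sigma_x$ are constant.

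Fix a control $\bar u$, not assumed optimal, and put $\tau=\tau^{\bar u}$ and $\mathcal U=\mathcal U[0,\tau]$. A bar means evaluation along $\bar u$, and a dot is the Euclidean product of vectors or matrices. The $L^2$ norm $\|\cdot\|$, weak convergence, and convergence in measure refer to $dt\otimes P$ on $[0,\tau]\times\Omega$. We call $\bar u$ *locally optimal* if $J(u)\ge J(\bar u)$ whenever $|\tau^u-\tau|+\mathbb E\int_0^{\tau\wedge\tau^u}|u-\bar u|^2dt$ is small enough.

As in [14], there are three cases. To each we attach a closed cone $\Gamma\subset\mathbb R^2$.

(i). $\tau<T$, and $\Gamma=\mathbb R\times\{0\}$.

(ii). $\mathbb E[\bar Y]>0$ on $[0,T]$, and $\Gamma=\{0\}\times\mathbb R$.

(iii). $\mathbb E[\bar Y]$ first vanishes at $T$, and $\Gamma=\{(s,r):s\le0\le r,\ sr=0\}$.

**Assumption 2.2.** In cases (i) and (iii), there is $c_0>0$ with $\mathbb E[\bar Y(t)]\ge c_0(\tau-t)$ on $[0,\tau]$.

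This follows from [14, Assumption 2.4], which requires $\tau$ to be a Lebesgue point of $\bar G$ with $\bar G(\tau)\ne0$.

### 2.1 Controls with different terminal times

For measurable $\theta:[0,\tau]\to[\frac12,\frac32]$, set
$$
\Theta(t)=\int_0^t\theta\,dr,\qquad \tilde W(t)=\int_0^{\Theta(t)}\theta(\Theta^{-1}(r))^{-1/2}dW(r).
$$
Then $\tilde W$ is a Brownian motion generating $\{\mathcal F(\Theta(t))\}$. For $u\in\mathcal U[0,\Theta(\tau)]$ we can therefore write $u(\Theta(t))=\alpha(t,\tilde W)$ a.e., with a predictable functional $\alpha$. We call $a(t)=\alpha(t,W)$ the *transport* of $u$. Transport is a bijection onto $\mathcal U$. The pair $(X^u\circ\Theta,u\circ\Theta)$ has the law of $(X,a)$, where
$$
dX=\theta\, b(X,a)\,dt+\sqrt\theta\,\sigma(X,a)\,dW,\qquad X(0)=x_0.\tag{2.1}
$$

Fix a bounded function $\eta$ with $\int_0^\tau\eta\,dt=1$, and take $\theta=\theta_s=1+s\eta$ for small $s$. Write $X^{s,a},\mu^{s,a},\beta^{s,a},G^{s,a}$ for the quantities defined by (2.1), omitting $s$ when $s=0$. Put
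$$
\mathcal J(s,a)=\mathbb E\Big[\int_0^\tau\theta_sf(X^{s,a},a)dt+\Psi(X^{s,a}(\tau))\Big],\qquad M(s,a)=\int_0^\tau(\theta_sG^{s,a}-\bar G)\,dt .
$$
If $s=\tau^u-\tau$ is small and $a$ is the transport of $u$, then $J(u)=\mathcal J(s,a)$. We define
$$
\delta(u)^2=s^2+\|a-\bar u\|^2,\qquad \gamma=\liminf_{0<\delta(u)\to0}\frac{J(u)-J(\bar u)}{\delta(u)^2}.
$$
*Quadratic growth* means $\gamma>0$. By Lemma 3.1, $\delta$ defines the same neighbourhoods of $\bar u$ as those used for local optimality.

### 2.2 Adjoint equations

Linearizing the target in its mean-field arguments gives
$$
\tilde h(t,x,u)=h(\bar\mu(t),x,\bar\beta(t),u)+\mathbb E[\bar h_\mu(t)]\cdot x+\mathbb E[\bar h_\beta(t)]\cdot b(x,u).
$$
Let $H=b\cdot p+\sigma\cdot q-f$ and $K=b\cdot p_0+\sigma\cdot q_0-\tilde h$. The adjoint equations of [14] are
$$
\begin{aligned}
-dp&=\bar H_x\,dt-q\,dW,& p(\tau)&=-\Psi_x(\bar X(\tau)),\\
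-dp_0&=\bar K_x\,dt-q_0\,dW,& p_0(\tau)&=0 .
\end{aligned}
$$
For $\lambda\in\mathbb R$, write $H^\lambda=H+\lambda K$, $p^\lambda=p+\lambda p_0$ and $q^\lambda=q+\lambda q_0$. Set
$$
e=\mathbb E\big[\bar f-\bar b\cdot p-\tfrac12\bar\sigma\cdot q\big],\qquad e_0=\mathbb E\big[\bar h-\bar b\cdot p_0-\tfrac12\bar\sigma\cdot q_0\big],\qquad m_\eta=\int_0^\tau\eta e_0\,dt .
$$
In cases (i) and (iii) we always choose $\eta$ with $m_\eta<0$, and we put
$$
\lambda_\eta=-\frac1{m_\eta}\int_0^\tau\eta e\,dt .
$$
By Lemma 3.2 and Assumption 2.2, the choice $\eta_\varepsilon=\varepsilon^{-1}1_{[\tau-\varepsilon,\tau]}$ is allowed for all small $\varepsilon$.

### 2.3 The Weierstrass constant and the second variation

Let $\mathcal E_\lambda(a)$ be the value of
$$
\mathbb E\Big[\int_0^\tau(f+\lambda\tilde h)(t,X^a,a)\,dt+\Psi(X^a(\tau))\Big]\tag{2.2}
$$
minus its value at $\bar u$. The minimization of (2.2) is a classical problem, with fixed horizon and no constraint. With $\hat\beta^a=\mathbb E[b(\bar X,a)]$, define
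$$
R^a(t)=\mathbb E\big[h(\bar\mu,\bar X,\hat\beta^a,a)-h(\bar\mu,\bar X,\bar\beta,a)\big]-\mathbb E[\bar h_\beta]\cdot(\hat\beta^a-\bar\beta),
$$
$$
\mathcal W(a)=\mathcal E_\lambda(a)+\lambda\int_0^\tau R^a\,dt .
$$
A sequence $a_n\in\mathcal U$ is *null* if $0<\|a_n-\bar u\|\to0$ and $(a_n-\bar u)/\|a_n-\bar u\|\rightharpoonup0$. Needle variations are examples. Put
$$
\gamma_W=\inf_{(a_n)\text{ null}}\liminf_n\frac{\mathcal W(a_n)}{\|a_n-\bar u\|^2},\qquad 
\gamma_0=\inf_{a\ne\bar u}\frac{\mathcal E_\lambda(a)}{\|a-\bar u\|^2}.
$$
Let $c_h$ be the least $c\ge0$ such that $\lambda\int_0^\tau R^adt\ge-c\|a-\bar u\|^2$ on $\mathcal U$. It is finite by (3.4) below.

To describe the curvature of $U$, let $\phi_\rho(z)=-2\rho^{-1}\bar H^\lambda_u(t)\cdot z$ if $\bar u(t)+\rho z\in U$, and $\phi_\rho(z)=+\infty$ otherwise.

**Assumption 2.3.** There are progressive matrix processes $\Pi$ and $S=\Pi S\Pi$, with $\Pi$ an orthogonal projection and $S$ symmetric, such that the following holds a.e. for every sequence $\rho_n\downarrow0$.

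(a) If $z=\Pi z$, there are $z_n\to z$ with $\phi_{\rho_n}(z_n)\to z^\top Sz$.

(b) If $z_n\to z$, then $\liminf\phi_{\rho_n}(z_n)\ge z^\top Sz$, and this lower limit is $+\infty$ when $z\neq\Pi z$.

This is a second-order epi-derivative condition in the sense of [10]. It always holds for finite $U$, with $\Pi=0$.

It also holds under strict complementarity. Suppose that $U$ is given by finitely many $C^2$ constraints $c_i\le0$ or $c_i=0$. Suppose that a.e. the active gradients at $\bar u(t)$ are independent and $\bar H_u^\lambda=\sum\alpha_i\nabla c_i$, summed over the active constraints, with $\alpha_i>0$ for the inequalities. Take for $\Pi$ the projection onto their common tangent space, and $S=\Pi(\sum\alpha_i\nabla^2c_i)\Pi$. Then (a) and (b) follow from the implicit function theorem and the expansion, for bounded feasible $z$,
$$
\phi_\rho(z)=\sum\alpha_i\big[z^\top\nabla^2c_i\,z-2\rho^{-2}c_i(\bar u+\rho z)\big]+o(1).
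$$
No uniform lower bound on the $\alpha_i$ is needed.

For $s\in\mathbb R$ and progressive $v\in L^2$, let $y=y^{s,v}$ solve
$$
dy=(\bar b_xy+\bar b_uv+s\eta\bar b)\,dt+(\bar\sigma_xy+\bar\sigma_uv+\tfrac12s\eta\bar\sigma)\,dW,\qquad y(0)=0,\tag{2.3}
$$
and put $\xi^{s,v}=(s,y,\mathbb E[y],\mathbb E[\bar b_xy+\bar b_uv],v)$. For $Z=(s,x,\mu,\beta,u)$, define
$$
F(t,Z)=\theta_s\,(f+\lambda h-b\cdot p^\lambda)-\sqrt{\theta_s}\,\sigma\cdot q^\lambda+\lambda\mathbb E[\bar h_\mu]\cdot(x-\mu)+\lambda\mathbb E[\bar h_\beta]\cdot(b-\beta).
$$
Primes on $F$ denote derivatives in $Z$. Write $Z^{s,a}=(s,X^{s,a},\mu^{s,a},\beta^{s,a},a)$ and $\bar Z=Z^{0,\bar u}$.

Let $\mathcal V$ be the vector space of bounded progressive $v=\Pi v$ for which $|S|1_{\{v\ne0\}}$ is bounded. For bounded $v$ and $v'\in L^2$, set
$$
B(s,v;s',v')=\mathbb E\int_0^\tau F''(t,\bar Z)[\xi^{s,v},\xi^{s',v'}]\,dt+\mathbb E\,\Psi_{xx}(\bar X(\tau))[y^{s,v}(\tau),y^{s',v'}(\tau)].
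$$
The second variation, the linearized constraint and the critical cone are
$$
Q(s,v)=B(s,v;s,v)+\mathbb E\int_0^\tau v^\top Sv\,dt,\qquad M'(s,v)=sm_\eta-\mathbb E\int_0^\tau\bar K_u\cdot v\,dt,
$$
$$
\mathcal C=\{(s,v)\in\mathbb R\times\mathcal V:\ (s,M'(s,v))\in\Gamma,\ \ \nu_\lambda s=\lambda M'(s,v)\},
$$
where $\nu_\lambda=\int_0^\tau\eta(e+\lambda e_0)dt$. Finally, with $\inf\emptyset=+\infty$, let
$$
\gamma_Q=\inf_{(s,v)\in\mathcal C\setminus\{0\}}\frac{Q(s,v)}{2(s^2+\|v\|^2)} .
$$

### 2.4 Main results

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold, and choose $\lambda$ as follows.*

*(i). If $\tau<T$, let $\lambda=\lambda_\eta$.*

*(ii). If the target is not reached, let $\lambda=0$.*

*(iii). If the target is first reached at $T$, suppose that $\lambda_\eta\le\lambda\le0$.*

*Let Assumption 2.3 hold for this $\lambda$. In case (iii), suppose also that $M'(0,v_0)=1$ for some $v_0\in\mathcal V$. Then*
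$$
\gamma=\min\{\gamma_W,\gamma_Q\},\qquad \gamma_0-c_h\le\gamma_W\le\gamma_0 .\tag{2.4}
$$
*In particular, local optimality implies $\gamma_W\ge0$ and $\gamma_Q\ge0$. Quadratic growth holds if and only if $\gamma_W>0$ and $\gamma_Q>0$.*

The next theorem supplies the multiplier. It does not use Assumption 2.3.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold, and let $\bar u$ be locally optimal. Then $\bar u$ minimizes (2.2) over $\mathcal U$, with the following $\lambda$.*

*(i). If $\tau<T$, then $\lambda=\lambda_\eta$. Moreover $e+\lambda e_0=0$ a.e., and*
$$
\lambda=-\lim_{\varepsilon\downarrow0}\frac{\int_{\tau-\varepsilon}^\tau\mathbb E[\bar f+\tilde\Psi]\,dt}{\int_{\tau-\varepsilon}^\tau\bar G\,dt},\qquad \tilde\Psi=\Psi_x(\bar X)\cdot\bar b+\tfrac12\bar\sigma\cdot\Psi_{xx}(\bar X)\bar\sigma .\tag{2.5}
$$

*(ii). If the target is not reached, then $\lambda=0$.*

*(iii). If the target is first reached at $T$, then some $\lambda$ in the closed interval with endpoints $0$ and $\lambda_\eta$ works.*

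**Remark 2.6.** For convex $U$, Theorem 2.5 gives $(\bar H_u+\lambda\bar K_u)\cdot(u-\bar u(t))\le0$, and $\bar K_u$ is the process $\hat K$ of [14]. Suppose that $\tau$ is a Lebesgue point of both integrands in (2.5). Then cases (i) and (ii) yield the inequalities of [14, Theorem 2.6]. In case (iii), taking $\eta=\eta_\varepsilon$ and $\varepsilon\to0$ gives one multiplier between $0$ and the ratio (2.5). This implies the alternative stated there at each time, sample point and $u\in U$.

**Remark 2.7.** Suppose that $h=h_1(\mu,x,u)+h_2(\mu,x,\beta)$, with $\lambda h_2$ convex in $\beta$. Then $\lambda R^a\ge0$, so $c_h=0$ and
$$
\gamma=\min\{\gamma_0,\gamma_Q\}.
$$
Linear targets and targets $Y^u=\Phi(\mathbb E[X^u],X^u)$ have this form, with $h_2$ affine in $\beta$. For them, the test consists of one classical control problem and one quadratic form.

## 3 Stochastic maximum principle

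Assumptions 2.1 and 2.2 are in force from now on, and $\rho_n$ denotes a positive sequence tending to zero. In this section $\lambda$ is arbitrary.

We use the standard estimates for SDEs and linear BSDEs. The variables $\sup_t|X^{s,a}|$ have all moments, uniformly in $(s,a)$. So do $\sup_t|p^\lambda|$ and $\int_0^\tau|q^\lambda|^2dt$. For $r\ge2$,
$$
\mathbb E\sup_t|X^{s,a}-X^{s',a'}|^r\le C_r\Big(|s-s'|^r+\mathbb E\Big[\Big(\int_0^\tau|a-a'|^2dt\Big)^{r/2}\Big]\Big).\tag{3.1}
$$
In particular, $\mathcal J$ and $M$ are Lipschitz in $(s,a)$.

**Lemma 3.1.** *If $\delta(u)$ is small, then $(s,M(s,a))\in\Gamma$. Next, let $\theta_n\to1$ uniformly, let $u_n$ have transport $a_n$, and let $M_n$ be the corresponding value of $M$.*

*(a) $\|a_n-\bar u\|\to0$ if and only if $\mathbb E\int_0^{\tau\wedge\Theta_n(\tau)}|u_n-\bar u|^2dt\to0$.*

*(b) There is $\alpha_0>0$, independent of the sequences, with the following property. If $\|a_n-\bar u\|\to0$, $(\Theta_n(\tau)-\tau,M_n)\in\Gamma$ and*
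$$
\limsup_n\ \sup_{t<\tau}\frac1{\tau-t}\,\mathbb E\int_t^\tau|a_n-\bar u|^2dr\le\alpha_0,\tag{3.2}
$$
*then, for large $n$, every extension of $u_n$ to $[0,T]$ has terminal time $\Theta_n(\tau)$.*

We call a sequence satisfying (3.2) *tame*.

**Proof.** The first assertion follows from the definition of $\tau^u$ and, in case (ii), the continuity of $M$.

Transport changes $L^2$ distances by a factor of at most $\sqrt2$, and $U$ is bounded. For (a), it thus suffices to treat $a_n=\bar u=\alpha(\cdot,W)$, for which $u_n(r)=\alpha(\Theta_n^{-1}(r),\tilde W_n)$. Since $\tilde W_n\to W$ uniformly in probability, convergence holds for bounded continuous $\alpha$. It extends to all $\alpha$ by density in $L^2$.

For (b), let $G_n$ be the target rate defined by (2.1). Uniformly in $t$,
$$
|\theta_nG_n-\bar G|(t)\le o(1)+C_1(\mathbb E|a_n(t)-\bar u(t)|^2)^{1/2}.
$$
In case (ii), this gives $\mathbb E[Y^{u_n}]\to\mathbb E[\bar Y]>0$ uniformly. In the other cases take $\alpha_0=(c_0/2C_1)^2$. For large $n$ and all $t<\tau$,
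$$
\mathbb E[Y^{u_n}(\Theta_n(t))]=M_n-\int_t^\tau\theta_nG_n\,dr\ge M_n+\frac{c_0}4(\tau-t)>0 .
$$
Moreover, either $M_n=0$ or $\Theta_n(\tau)=T$. ∎

**Lemma 3.2.** *As $\varepsilon\downarrow0$,*
$$
\int_{\tau-\varepsilon}^\tau e\,dt=\int_{\tau-\varepsilon}^\tau\mathbb E[\bar f+\tilde\Psi]\,dt+o(\varepsilon),\qquad \int_{\tau-\varepsilon}^\tau e_0\,dt=\int_{\tau-\varepsilon}^\tau\bar G\,dt+o(\varepsilon).
$$

**Proof.** We have $p(t)+\Psi_x(\bar X(t))\to0$ in $L^2(\Omega)$ as $t\uparrow\tau$, which handles $\bar b\cdot p$. Let $I=\int_{\tau-\varepsilon}^\tau\bar\sigma\,dW$, which is $O(\sqrt\varepsilon)$ in $L^4(\Omega)$. The adjoint equation and Taylor's formula give
$$
\int_{\tau-\varepsilon}^\tau q\,dW=\chi-\Psi_{xx}(\bar X(\tau-\varepsilon))I+o(\sqrt\varepsilon)\quad\text{in }L^2(\Omega),
$$
where $\chi$ is $\mathcal F(\tau-\varepsilon)$-measurable. Multiplying by $I$ and using Itô's isometry, we obtain
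$$
\mathbb E\int_{\tau-\varepsilon}^\tau\bar\sigma\cdot q\,dt=-\mathbb E\int_{\tau-\varepsilon}^\tau\bar\sigma\cdot\Psi_{xx}(\bar X)\bar\sigma\,dt+o(\varepsilon).
$$
The same argument applies to $(p_0,q_0)$, with $\Psi$ replaced by $0$. ∎

**Lemma 3.3.** *Let $a_n=\bar u+\rho_nv_n\in\mathcal U$, $v_n\rightharpoonup v$ and $s_n\to s$. Then $\rho_n^{-1}(Z^{\rho_ns_n,a_n}-\bar Z)\rightharpoonup\xi^{s,v}$. Its state component $y_n(t)$ converges weakly in $L^2(\Omega)$ to $y^{s,v}(t)$ for every $t$. Moreover,*
$$
\frac{M(\rho_ns_n,a_n)}{\rho_n}\to M'(s,v),\qquad \frac{\mathcal J(\rho_ns_n,a_n)-J(\bar u)}{\rho_n}\to s\int_0^\tau\eta e\,dt-\mathbb E\int_0^\tau\bar H_u\cdot v\,dt .
$$
*For the clocks $1+\rho_n(s_n\eta+\eta')$, with $\eta'$ bounded, the last two limits hold with $s\eta$ replaced by $s\eta+\eta'$.*

**Proof.** The process $y_n$ solves (2.3) with data $(s_n,v_n)$ and additional remainders in the drift and the diffusion. By (3.1) and the Lipschitz bounds, the remainders are bounded in $L^2$. They are also at most $C\rho_n(1+|\bar X|+|y_n|^2+|v_n|^2)$, so they tend to zero in $L^1$. Hence they tend to zero weakly in $L^2$.

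The solution map of the linear equation and the expectation are bounded linear maps. This gives the weak limits.

The two difference quotients pair these weakly convergent sequences with averaged gradients of the data, which converge strongly in $L^2$. Itô's formula for $p_0\cdot y^{s,v}$ and $p\cdot y^{s,v}$ puts the limits in the stated form. Adding $\eta'$ changes nothing in this argument. ∎

Define
$$
\Lambda(s,a)=\mathcal J(s,a)-J(\bar u)+\lambda M(s,a)-\nu_\lambda s .
$$
Along $Z^{s,a}$, the last two terms of $F$ have mean zero. At $\bar Z$ we have
$$
F_x=-\bar H_x^\lambda,\quad F_u=-\bar H^\lambda_u,\quad \mathbb EF_\mu=\mathbb EF_\beta=0,\quad \mathbb EF_s=\eta(e+\lambda e_0).
$$
Put $\psi(x)=\Psi(\bar X(\tau)+x)-\Psi(\bar X(\tau))-\Psi_x(\bar X(\tau))\cdot x$. Itô's formula for $p^\lambda\cdot(X^{s,a}-\bar X)$ gives the exact identity
$$
\Lambda(s,a)=-\mathbb E\int_0^\tau\bar H_u^\lambda\cdot(a-\bar u)\,dt+\mathcal T(s,a),\tag{3.3}
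$$
where
$$
\mathcal T(s,a)=\mathbb E\int_0^\tau\big[F(Z^{s,a})-F(\bar Z)-F'(\bar Z)(Z^{s,a}-\bar Z)\big]dt+\mathbb E\,\psi\big(X^{s,a}(\tau)-\bar X(\tau)\big).
$$
The functional $\mathcal T$ need not have a second-order expansion in $L^2$. Its differences along bounded directions do have one.

**Lemma 3.4.** *Let $\tilde a_n=\bar u+\rho_n\tilde v_n$ and $a_n=\tilde a_n+\rho_nz_n$ belong to $\mathcal U$, with $|s_n|+\|\tilde v_n\|+|z_n|\le C$ a.e. Then*
$$
\Delta_n=\rho_n^{-2}\big[\mathcal T(\rho_ns_n,a_n)-\mathcal T(0,\tilde a_n)\big]
$$
*is bounded. If $s_n\to s$, $\tilde v_n\rightharpoonup\tilde v$ and $z_n\to z$ in measure, then*
$$
\Delta_n\to B(s,z;0,\tilde v)+\tfrac12B(s,z;s,z).
$$

**Proof.** Put $Z_n=Z^{\rho_ns_n,a_n}$, $\tilde Z_n=Z^{0,\tilde a_n}$, $\xi_n=(\tilde Z_n-\bar Z)/\rho_n$ and $D_n=(Z_n-\tilde Z_n)/\rho_n$. The running part of $\Delta_n$ equals
$$
\int_0^1\!\!\int_0^1\mathbb E\int_0^\tau F''\big(\bar Z+r'\rho_n(\xi_n+rD_n)\big)[D_n,\xi_n+rD_n]\,dt\,dr'dr .
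$$
We have $|F''(t,Z)|\le\zeta_1(t)(1+|Z|)$, where $\zeta_1=C(1+|p^\lambda|+|q^\lambda|)$. By (3.1), the vector $F''(\cdots)D_n$ is thus dominated by $\zeta_1\Xi_n$, where the random variables $\Xi_n$ are bounded in every $L^r(\Omega)$. Since $\int_0^\tau\zeta_1^2dt$ has all moments, truncation of $\Xi_n$ shows that $\zeta_1^2\Xi_n^2$ is uniformly integrable. As $\xi_n+rD_n$ is bounded in $L^2$, the running part is bounded.

Now assume the stated convergences. The state component of $D_n$ solves a linear SDE. Its coefficients are bounded and converge in measure to $\bar b_x,\bar\sigma_x$. Its sources converge in $L^2$ to those of (2.3) with data $(s,z)$. Gronwall's inequality gives $D_n\to\xi^{s,z}$ in $L^2$, with convergence of the state component at time $\tau$ as well.

By Vitali's theorem, $F''(\cdots)D_n\to F''(\bar Z)\xi^{s,z}$ strongly in $L^2$. By Lemma 3.3, $\xi_n\rightharpoonup\xi^{0,\tilde v}$. Integration in $r,r'$ gives the limit. The terminal part is handled by the same formula, with the bounded continuous function $\Psi_{xx}$ in place of $F''$. ∎

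**Lemma 3.5.** *For $a,a'\in\mathcal U$, we have $|\Lambda(0,a)-\mathcal E_\lambda(a)|\le C\|a-\bar u\|^2$ and, at a.e. time,*
$$
|R^a-R^{a'}|\le C\big(\mathbb E|a-\bar u|+\mathbb E|a'-\bar u|\big)\,\mathbb E|a-a'| .\tag{3.4}
$$
*If $a_n=\bar u+\rho_nv_n\in\mathcal U$ and $v_n\rightharpoonup0$, then $\Lambda(0,a_n)=\mathcal W(a_n)+o(\rho_n^2)$.*

**Proof.** Let $D=(D_1,D_2)=(\mu^a-\bar\mu,\beta^a-\bar\beta)$ and
$$
V=\int_0^1\mathbb E\big[h_{(\mu,\beta)}(\bar\mu+rD_1,X^a,\bar\beta+rD_2,a)-\bar h_{(\mu,\beta)}\big]dr .
$$
The definition of $\tilde h$ gives $\Lambda(0,a)=\mathcal E_\lambda(a)+\lambda\int_0^\tau D\cdot V\,dt$. Similarly, $R^a=\hat D\cdot\hat V$, where $\hat D=(0,\hat\beta^a-\bar\beta)$ and $\hat V$ is defined with $(\hat D,\bar X)$ in place of $(D,X^a)$.

All four factors are $O(\|a-\bar u\|)$ in $L^2(0,\tau)$. Also, $\hat D$ and $\hat V$ are Lipschitz in $a(t)\in L^1(\Omega)$ and vanish at $\bar u(t)$. This proves both inequalities.

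If $v_n\rightharpoonup0$, then $y_n(t)\rightharpoonup0$ for every $t$ by Lemma 3.3, and $\sup_{n,t}\mathbb E|y_n(t)|^2<\infty$. Hence $\mathbb E[C_ny_n]\to0$ in $L^2(0,\tau)$ whenever the matrix processes $C_n$ are uniformly bounded and converge in measure. The difference $(D-\hat D)/\rho_n$ has this form. So does $(V-\hat V)/\rho_n$, up to a term bounded by $C|D-\hat D|/\rho_n$. The last assertion follows. ∎

Let $\mathcal U_0$ consist of the controls equal to $\bar u$ on some interval $[0,t_0]$, $t_0>0$. It is dense in $\mathcal U$, so $\gamma_0$ can be computed over $\mathcal U_0$. Write $\mathcal E_\lambda=\mathcal E_0+\lambda\mathcal E'$.

**Lemma 3.6.** *The image of $\mathcal U_0$ under $(\mathcal E_0,\mathcal E')$ is convex. For each $a\in\mathcal U_0\setminus\{\bar u\}$, there is a tame null sequence $a_n$, differing from $\bar u$ on sets of vanishing measure, such that for every $\lambda$*
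$$
\|a_n-\bar u\|^2=\frac{\|a-\bar u\|^2}n,\qquad \mathcal W(a_n)=\frac{\mathcal E_\lambda(a)}n+O(n^{-2}).
$$
*Consequently, $\gamma_0-c_h\le\gamma_W\le\gamma_0$.*

**Proof.** Let $a,a'$ equal $\bar u$ on $[0,t_0]$, and let $A\in\mathcal F(t_0)$. The control $a1_A+a'1_{A^c}$ is admissible, and its state is $X^a1_A+X^{a'}1_{A^c}$.

The quantities $\mathcal E_0$, $\mathcal E'$ and $\|\cdot-\bar u\|^2$ are expectations of pathwise functionals, and $\mathcal F(t_0)$ is atomless. Lyapunov's theorem states that an atomless finite-dimensional vector measure has convex range. For $\alpha\in[0,1]$, it gives $A$ with $P(A)=\alpha$ for which each quantity is the convex combination, with weight $\alpha$, of its values at $a$ and $a'$. This proves convexity.

Take $a'=\bar u$ and $\alpha=1/n$ to obtain $a_n$. Since $P(a_n(t)\ne\bar u(t))\le1/n$, the sequence is tame and null, and $R^{a_n}=O(n^{-2})$ by (3.4). The lower bound on $\gamma_W$ follows from the definition of $c_h$. ∎

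**Proof of Theorem 2.5.** Take $a$ and $a_n$ as in Lemma 3.6, and let $s_n=O(1/n)$. Apply Lemmas 3.4 and 3.5 with $\rho_n=n^{-1/2}$ and $z_n=0$. For every $\lambda$,
$$
\mathcal J(s_n,a_n)-J(\bar u)+\lambda M(s_n,a_n)=\nu_\lambda s_n+\frac{\mathcal E_\lambda(a)}n+o(n^{-1}).\tag{3.5}
$$
Subtracting the cases $\lambda=1$ and $\lambda=0$ gives
$$
M(s_n,a_n)=m_\eta s_n+\mathcal E'(a)/n+o(1/n).
$$
Whenever $(s_n,M(s_n,a_n))\in\Gamma$, Lemma 3.1 and local optimality give $\mathcal J(s_n,a_n)\ge J(\bar u)$ for large $n$.

In case (ii), take $s_n=0$ to get $\mathcal E_0(a)\ge0$.

In case (i), the intermediate value theorem gives $s_n=O(1/n)$ with $M(s_n,a_n)=0$. Since $\nu_{\lambda_\eta}=0$, (3.5) gives $\mathcal E_{\lambda_\eta}(a)\ge0$.

In case (iii), take $s_n=0$ if $M(0,a_n)\ge0$. Otherwise take a negative root $s_n=O(1/n)$ of $M(\cdot,a_n)$. Then $nm_\eta s_n\to-\min\{\mathcal E'(a),0\}$, and (3.5) with $\lambda=0$ gives
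$$
\mathcal E_0(a)+\lambda_\eta\min\{\mathcal E'(a),0\}\ge0 .
$$
If $\lambda_\eta\ge0$, every $\lambda\in[0,\lambda_\eta]$ works. If $\lambda_\eta<0$, the left side is $\max_{\lambda_\eta\le\lambda\le0}\mathcal E_\lambda(a)$. The convexity in Lemma 3.6 and the minimax theorem then give one $\lambda$ that works for all $a\in\mathcal U_0$. In all cases, density extends the inequality to $\mathcal U$.

Finally, in case (i), take $a_n=\bar u$ and the clocks $1+\rho_n(s_n\eta+\eta')$. By Lemma 3.3, we can choose $s_n\to-m_\eta^{-1}\int_0^\tau\eta'e_0\,dt$ so that $M_n=0$. Local optimality gives $\int_0^\tau\eta'(e+\lambda_\eta e_0)dt\ge0$ for every bounded $\eta'$. Hence $e+\lambda_\eta e_0=0$ a.e., and Lemma 3.2 with Assumption 2.2 gives (2.5). ∎

## 4 Second-order conditions

Let the hypotheses of Theorem 2.4 hold. The choice of $\lambda$ gives $\nu_\lambda s-\lambda r\ge0$ on $\Gamma$; in cases (i) and (iii), use $\nu_\lambda=m_\eta(\lambda-\lambda_\eta)$. Thus, when $\delta(u)$ is small,
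$$
J(u)-J(\bar u)=\Lambda(s,a)+\pi,\qquad \pi=\nu_\lambda s-\lambda M(s,a)\ge0 .\tag{4.1}
$$

We record two consequences of the assumptions. First, there is a process $\zeta$ with
$$
\sup_{x,u}\big(|H^\lambda_{xx}|+|H^\lambda_{xu}|\big)\le\zeta,\qquad \mathbb E\Big[\int_t^\tau\zeta^2dr\,\Big|\,\mathcal F(t)\Big]\le C .
$$
If $b_x,\sigma_x$ are constant, take $\zeta$ constant. Otherwise the adjoint equations have bounded coefficients, sources and terminal values. The conditional BSDE estimate then allows $\zeta=C(1+|p^\lambda|+|q^\lambda|)$. By Fubini's theorem and conditioning, every nonnegative, nondecreasing, adapted, right-continuous process $\Xi$ satisfies
$$
\mathbb E\int_0^\tau\zeta^2\,\Xi\,dt\le C\,\mathbb E[\Xi(\tau)].\tag{4.2}
$$
Applied to running suprema of $|y|^2$, this controls the $xx$ and $xu$ blocks of $F''(\bar Z)$. The $s$ row of that matrix belongs to $L^2$. Its remaining entries, except those of the $uu$ block, are bounded. Hence, for bounded $z$,
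$$
|B(s,z;0,w)|\le C(|s|+\|z\|)\|w\|\qquad\text{if }|z||w|=0\text{ a.e.}\tag{4.3}
$$

Second, Assumption 2.3 and compactness give the following limits a.e. as $\rho\downarrow0$, uniformly for $z$ in bounded sets and for each $L\ge0$:
$$
\big[z^\top Sz+L|z-\Pi z|^2-\phi_\rho(z)\big]^+\to0,\qquad \min_{z'}\big\{|z'-\Pi z|+|\phi_\rho(z')-z^\top Sz|\big\}\to0.\tag{4.4}
$$
If $z$ is replaced by a sequence of processes bounded in $L^2$, these limits hold in measure.

**Lemma 4.1.** *Suppose $\gamma_0>-\infty$. Let $a_n=\bar u+\rho_nv_n\in\mathcal U$, with $s_n$ and $\|v_n\|$ bounded. If $\pi_n\ge0$ and $\Lambda(\rho_ns_n,a_n)+\pi_n\le C\rho_n^2$, then $\pi_n=O(\rho_n^2)$ and $v_n-\Pi v_n\to0$ in measure.*

**Proof.** Fix $N$. Obtain $\tilde a_n$ by replacing $a_n$ with $\bar u$ on $\{|v_n|\le N,\ \phi_{\rho_n}(v_n)\ge0\}$. Lemma 3.5 gives $\Lambda(0,\tilde a_n)\ge-C\rho_n^2$. By (3.3) and Lemma 3.4,
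$$
\frac12\mathbb E\int_0^\tau1_{\{|v_n|\le N\}}\phi_{\rho_n}(v_n)^+dt+\frac{\pi_n}{\rho_n^2}\le C_N .
$$
This bounds $\pi_n$. By (4.4) and Markov's inequality,
$$
\limsup_n\,(dt\otimes P)\{|v_n-\Pi v_n|\ge\varepsilon\}\le CN^{-2}+2C_N/L
$$
for all $\varepsilon,L>0$. Let $L\to\infty$, and then $N\to\infty$. ∎

The next lemma adds a direction of $\mathcal V$ to a perturbation without leaving $U$.

**Lemma 4.2.** *Let $a_n=\bar u+\rho_nv_n\in\mathcal U$, with $\|v_n\|$ bounded and $v_n-\Pi v_n\to0$ in measure. Let $z\in\mathcal V$. There are uniformly bounded progressive processes $z_n$ and $\epsilon_n$, converging in measure to $z$ and $0$, such that $a_n+\rho_nz_n\in\mathcal U$ and*
$$
-2\rho_n^{-1}\bar H^\lambda_u\cdot z_n\le(2v_n+z)^\top Sz+\epsilon_n(1+|v_n|)\quad\text{a.e.}\tag{4.5}
$$

**Proof.** Put $w_n=\Pi v_n+z$. By measurable selection, choose a progressive minimizer $w_n'$ of $|w'-w_n|+|\phi_{\rho_n}(w')-w_n^\top Sw_n|$ over the compact set $(U-\bar u)/\rho_n$. By (4.4),
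$$
r_n=|w_n'-w_n|+|\phi_{\rho_n}(w_n')-w_n^\top Sw_n|+\big[v_n^\top Sv_n-\phi_{\rho_n}(v_n)\big]^++|v_n-\Pi v_n|
$$
tends to zero in measure. Set $z_n=(w_n'-v_n)1_{\{r_n\le1\}}$.

On $\{r_n\le1\}$ we have $|z_n-z|\le r_n$, and the left side of (4.5) equals
$$
\phi_{\rho_n}(w_n')-\phi_{\rho_n}(v_n)\le(2v_n+z)^\top Sz+r_n .
$$
Elsewhere the left side is zero. Since $z$ and $Sz$ are bounded, we can take $\epsilon_n=C(r_n\wedge1)$. ∎

A null sequence concentrated near $\tau$ may reach the target early. We now show that excluding such sequences does not change $\gamma_W$.

**Lemma 4.3.** *The infimum defining $\gamma_W$ may be restricted to tame null sequences.*

**Proof.** Let $\gamma_+$ be the restricted infimum. Lemma 3.6 gives $\gamma_W\le\gamma_+\le\gamma_0$, so we may assume $\gamma_+>-\infty$. Write $\mathcal W_n(w)=\rho_n^{-2}\mathcal W(\bar u+\rho_nw)$. If $w_n\rightharpoonup0$ and $\bar u+\rho_nw_n\in\mathcal U$ is tame, then
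$$
\liminf_n\big(\mathcal W_n(w_n)-\gamma_+\|w_n\|^2\big)\ge0 .\tag{4.6}
$$
Along subsequences with $\|w_n\|\to0$, this follows from $\mathcal W_n(w)\ge(\gamma_0-c_h)\|w\|^2$. When the norms stay away from zero, it is the definition of $\gamma_+$.

Let $a_n=\bar u+\rho_nv_n$ be null, with $\|v_n\|=1$. We shall cut a subsequence of $v_n$ into a fixed number of tame, weakly null pieces with disjoint supports, over which $\mathcal W_n$ is additive up to $o(1)$. Summing (4.6) then proves the lemma.

Itô's formula gives
$$
\mathcal E_\lambda(a)=\mathbb E\int_0^\tau\big[\bar H^\lambda-H^\lambda(\bar X,a)\big]dt+\mathbb E\int_0^\tau\psi_0(X^a-\bar X,a)\,dt+\mathbb E\,\psi\big(X^a(\tau)-\bar X(\tau)\big),\tag{4.7}
$$
where $\psi_0(x,u)=H^\lambda(\bar X,u)-H^\lambda(\bar X+x,u)+\bar H_x^\lambda\cdot x$. The first term is exactly additive. Both $\psi_0$ and $\psi$ vanish at $x=0$, and
$$
|\partial_x\psi_0|\le\zeta(|x|+|u-\bar u|),\qquad |\partial_x\psi|\le C|x|.\tag{4.8}
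$$

Put $y_n[w]=(X^{\bar u+\rho_nw}-\bar X)/\rho_n$. If the variables $\int_0^\tau|w_n|^2dt$ are uniformly integrable, then so are the variables $\sup_t|y_n[w_n]|^2$. To see this, set $w_n$ to zero once its squared integral reaches $N$. By (3.1), the resulting suprema are bounded in $L^4(\Omega)$. They approximate the original suprema in $L^2(\Omega)$, uniformly in $n$, as $N\to\infty$.

*Step 1: rare events.* We use the Kadec–Pełczyński truncation. Let $\Xi_n=\int_0^\tau|v_n|^2dt$. Pass to a subsequence on which $\mathbb E[\Xi_n\wedge N]\to l_N$ for every integer $N$, and put $l=\sup_Nl_N$. Choose $N_n\to\infty$ so slowly that $\mathbb E[\Xi_n\wedge N_n]\to l$. Then $\mathbb E[(\Xi_n\wedge N_n-N)^+]\to l-l_N$, so $\Xi_n\wedge N_n$ is uniformly integrable.

Set
$$
T_n=\inf\Big\{t:\int_0^t|v_n|^2dr\ge N_n\Big\}\wedge\tau,\quad A_n=\{T_n<\tau\},\quad v_n'=v_n1_{[0,T_n]},\quad v_n''=v_n-v_n' .
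$$
Since $P(A_n)\le1/N_n$, the piece $v_n''$ is tame and weakly null.

Let $y_n,y_n',y_n''$ be the normalized states of $v_n,v_n',v_n''$. Up to $T_n$, we have $y_n=y_n'$ and $y_n''=0$. After $T_n$, each of $y_n'$ and $y_n-y_n''$ compares two solutions with the same control. Therefore
$$
\mathbb E\Big[1_{A_n}\sup_{t\ge T_n}\big(|y_n'|^2+|y_n-y_n''|^2\big)\Big]\le C\,\mathbb E\big[1_{A_n}|y_n'(T_n)|^2\big]\to0
$$
by uniform integrability. By (4.2) and (4.8), the last two terms of (4.7) are thus additive up to $o(\rho_n^2)$. The same holds for $\int R^adt$, by (3.4) and $(\mathbb E|v_n''|)^2\le P(A_n)\mathbb E|v_n''|^2$. Hence
$$
\mathcal W_n(v_n)=\mathcal W_n(v_n')+\mathcal W_n(v_n'')+o(1).
$$

*Step 2: the terminal layer.* Cut each interval $[\tau-2^{-i}\tau,\tau-2^{-i-1}\tau)$, $i\ge0$, into $L$ equal parts, and let $I^j$ be the union of the $j$-th parts. Then $|I^j\cap[t,\tau]|\le2(\tau-t)/L$. Fix $L$ with $2(\operatorname{diam}U)^2/L\le\alpha_0$. With $t_n=\tau-\rho_n$, put
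$$
w_n^0=v_n'1_{[0,t_n)},\qquad w_n^j=v_n'1_{I^j\cap[t_n,\tau)},\quad 1\le j\le L .
$$
The pieces with $j\ge1$ are tame by the choice of $L$, and weakly null because their supports shrink. Hence $w_n^0\rightharpoonup0$ too. It is tame because the supremum in (3.2) is at most $\rho_n$.

The term $\int R^adt$ is exactly additive over these pieces, and so is the integral of $\psi_0$ over $[0,t_n]$. Let $y$ be any of $y_n'$ and $y_n[w_n^j]$. By (4.2),
$$
\mathbb E\int_{t_n}^\tau\zeta^2|y|^2dt\le N\,\mathbb E\int_{t_n}^\tau\zeta^2dt+C\,\mathbb E\big[(\sup_t|y|^2-N)^+\big].
$$
Letting $n\to\infty$ and then $N\to\infty$ shows that the left side tends to zero. By (4.8), the integrals of $\psi_0$ over $[t_n,\tau]$ are $o(\rho_n^2)$.

It remains to treat $\psi$. Uniform integrability and the continuity of $\Psi_{xx}$ give
$$
\rho_n^{-2}\mathbb E\,\psi(\rho_ny(\tau))=\tfrac12\mathbb E\big[y(\tau)^\top\Psi_{xx}(\bar X(t_n))y(\tau)\big]+o(1).
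$$
Let $\chi_n^0=y_n'(t_n)$ and, for $j\ge1$,
$$
\chi_n^j=\rho_n^{-1}\int_{t_n}^\tau\big[\sigma(\bar X,\bar u+\rho_nw_n^j)-\bar\sigma\big]dW .
$$
The state equation gives $y_n[w_n^j](\tau)=\chi_n^j+o(1)$ and $y_n'(\tau)=\sum_{j=0}^L\chi_n^j+o(1)$ in $L^2(\Omega)$. The stochastic integrals have disjoint time supports. Hence all cross terms have zero conditional expectation given $\mathcal F(t_n)$. We conclude that $\mathcal W_n(v_n')=\sum_{j=0}^L\mathcal W_n(w_n^j)+o(1)$. ∎

**Proof of Theorem 2.4.** The bounds on $\gamma_W$ were proved in Lemma 3.6.

*Upper bound.* Consider data of one of the following two kinds.

(A) A tame null sequence $\tilde a_n=\bar u+\rho_n\tilde v_n$ with $\|\tilde v_n\|=1$, $\rho_n^{-2}\mathcal W(\tilde a_n)\to l\in\mathbb R$ and $\tilde v_n-\Pi\tilde v_n\to0$ in measure. In this case put $(s,v)=0$.

(B) A direction $(s,v)\in\mathcal C\setminus\{0\}$. In this case put $\tilde a_n=\bar u$, $\tilde v_n=0$ and $l=0$.

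Data of kind (A) exist with $l$ approaching $\gamma_W$. This follows from Lemma 3.6 if $\gamma_0=-\infty$, and from Lemmas 4.3, 3.5 and 4.1 otherwise.

In cases (i) and (ii), apply Lemma 4.2 to $\tilde a_n$ with $z=v$, and let $a_n=\tilde a_n+\rho_nz_n$. In case (ii), take $s_n=0$. In case (i), Lemma 3.3 gives $\rho_n^{-1}M(\rho_ns',a_n)\to m_\eta(s'-s)$ for every $s'$. There are therefore $s_n\to s$ with $M(\rho_ns_n,a_n)=0$.

In case (iii), fix $\varepsilon>0$ and take $s_n=s$. Apply Lemma 4.2 with the directions $v\pm\varepsilon v_0$ to obtain $z_n^\pm$, and put
$$
z_n^r=z_n^+1_{[0,r]}+z_n^-1_{(r,\tau]} .
$$
The function $r\mapsto\rho_n^{-1}M(\rho_ns,\tilde a_n+\rho_nz_n^r)$ is continuous. Its values at $\tau$ and $0$ tend to $M'(s,v)\pm\varepsilon$. Choose $r_n$ at which it equals $M'(s,v)$, and put $z_n=z_n^{r_n}$ and $a_n=\tilde a_n+\rho_nz_n$. Along a subsequence $r_n$ converges. Then $z_n\to z\in\mathcal V$ in measure, with $|z-v|\le\varepsilon|v_0|$. Inequality (4.5) holds for $z_n$ and $z$, after increasing $\epsilon_n$ on a time interval of vanishing length.

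In each case $a_n$ is tame and $(\rho_ns_n,M(\rho_ns_n,a_n))\in\Gamma$. By Lemma 3.1, $a_n$ is the transport of a control with terminal time $\tau+\rho_ns_n$. The term $\pi$ in (4.1) is zero for this control. Combining (3.3), Lemmas 3.4 and 3.5, and (4.5), we get
$$
\gamma\le\frac{l+\frac12Q(s,z)}{\lim_n\|\tilde v_n\|^2+s^2+\|z\|^2}.
$$
In case (iii), let $\varepsilon\to0$. Data (A) give $\gamma\le\gamma_W$, and data (B) give $\gamma\le\gamma_Q$.

*Lower bound.* We may assume that $c=\min\{\gamma_W,\gamma_Q\}$ is finite. Then $\gamma_W$ and $\gamma_0$ are finite. Choose $u_n$ realizing $\gamma$, and put $\rho_n=\delta(u_n)$. Write $\tau^{u_n}=\tau+\rho_ns_n$, and let $a_n=\bar u+\rho_nv_n$ be the transport of $u_n$. Then $s_n^2+\|v_n\|^2=1$, and we may assume $s_n\to s$ and $v_n\rightharpoonup v$.

Since $\gamma<+\infty$, Lemma 4.1 applies to (4.1). Together with Lemma 3.3, it gives
$$
v=\Pi v,\qquad (s,M'(s,v))\in\Gamma,\qquad \nu_\lambda s=\lambda M'(s,v).\tag{4.9}
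$$
Let $z^N=v1_{\{|v|+|S|\le N\}}\in\mathcal V$, so that $z^N\to v$ in $L^2$. Below, $o_N(1)$ denotes a quantity tending to zero as $N\to\infty$.

Let $(s_*,v_*)$ be $(1/m_\eta,0)$, $(0,0)$ or $(0,v_0)$ in cases (i), (ii) or (iii), respectively. By (4.9),
$$
(s,z^N)+M'(0,v-z^N)\,(s_*,v_*)\in\mathcal C .
$$
The polar form of $Q$, with one argument fixed at $(s_*,v_*)$, is bounded in the $\mathbb R\times L^2$ norm. Hence
$$
\tfrac12Q(s,z^N)\ge c\,(s^2+\|z^N\|^2)-o_N(1).\tag{4.10}
$$

Apply Lemma 4.2 to $a_n$ with $z=-z^N$, and call the resulting controls $\tilde a_n^N=\bar u+\rho_n\tilde v_n^N$. As $n\to\infty$,
$$
\tilde v_n^N\rightharpoonup v-z^N,\qquad \|\tilde v_n^N\|^2\to1-s^2-\|z^N\|^2 .
$$
By (3.3), Lemma 3.4 and (4.5),
$$
\liminf_n\frac{\Lambda(\rho_ns_n,a_n)-\Lambda(0,\tilde a_n^N)}{\rho_n^2}\ge\tfrac12Q(s,z^N)+B(s,z^N;0,v-z^N).\tag{4.11}
$$
The last term is $o_N(1)$ by (4.3).

The weak topology is metrizable on bounded subsets of $L^2$. We can thus choose $n=n(N)\to\infty$ so that $\tilde v^N_{n(N)}\rightharpoonup0$, while (4.11) and the limit of the norms hold within $1/N$. The argument for (4.6), without tameness, applies to $\gamma_W$. With Lemma 3.5, it gives along this diagonal
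$$
\rho_n^{-2}\Lambda(0,\tilde a_n^N)\ge c\,(1-s^2-\|z^N\|^2)-o_N(1).
$$
Adding this to (4.11), and using (4.10) and (4.1), we obtain $\gamma\ge c$. ∎

When $h$ has no mean-field arguments, the competing controls need not be close to $\bar u$.

**Corollary 4.4.** *In case (i) of Theorem 2.4, suppose that $h=h(x,u)$, $\gamma_0>0$ and $\gamma_Q>0$. Then there are $c,\varepsilon>0$ such that $J(u)\ge J(\bar u)+c\,\delta(u)^2$ for every control with $|\tau^u-\tau|\le\varepsilon$.*

**Proof.** Since $c_h=0$, Theorem 2.4 gives the inequality when $\delta(u)\le\delta_0$, for some $\delta_0>0$. Here $\Lambda(0,a)=\mathcal E_\lambda(a)$, and $\Lambda$ is Lipschitz in $s$. Also $M(s,a)=0$ whenever $\tau^u<T$. Thus, for small $|s|$,
$$
J(u)-J(\bar u)=\Lambda(s,a)\ge\gamma_0\|a-\bar u\|^2-C|s| .
$$
If $\delta(u)>\delta_0$ and $\varepsilon$ is small, the right side is at least $\gamma_0\delta(u)^2/2$. ∎

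## 5 Examples

In this section $m=k=1$, $\sigma=0$, $x_0=0$, $y_0=1$, $\tau=1$ and $\eta=1$. Controls may be random. In each example $\bar u$ is interior and $\bar H^\lambda_u=0$, so $\Pi=1$ and $S=0$.

**Example 5.1** (the second variation is needed). Let $T=2$, $U=[0,2]$, $b=1$, $h=-u$, $f=u^2/2$ and $\bar u=1$. For $\alpha\ge0$, let $\Psi(x)=x/2-\alpha(x-1)^2/2$. Then $\lambda=1$ and $\mathcal E_1(a)=\frac12\|a-1\|^2$. The conclusions of [14, Theorem 2.6] and of Theorem 2.5 therefore hold for every $\alpha$.

However, $Q(s,v)=\|v\|^2-\alpha s^2$, and the critical cone is given by $s=-\mathbb E\int_0^1v\,dt$. Hence $\gamma=\gamma_Q=(1-\alpha)/4$. The control is a strict local minimizer for $\alpha<1$, and is not locally optimal for $\alpha>1$.

**Example 5.2** (the Weierstrass constant is needed). Let $T=2$, $U=[-1,1]$, $b=u$, $f=1+u^2$, $\bar u=0$ and $\ell(r)=2\sin^4(\pi r/2)$. In both models below, $\lambda=1$, $\gamma_Q=1$, and $H^\lambda=-u^2$ has a strict global maximum at $\bar u$. In neither is $\bar u$ locally optimal.

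(a) Let $h=-1$ and $\Psi=-\ell$. The control $a=1$ shows that $\gamma_W=\gamma_0\le-1$.

(b) Let $h=-1-\ell(\beta)$ and $\Psi=0$. Then $\gamma_0=1$, $R^a=-\ell(\mathbb E[a])$ and $c_h=\max_{0<r\le1}\ell(r)/r^2\ge2$. Deterministic needles with the maximizing value $r$ give $\gamma_W=\gamma_0-c_h<0$.

Thus both bounds on $\gamma_W$ in (2.4) are attained.

**Example 5.3** (arrival at the deadline). Let $T=1$, $U=[0,2]$, $b=1$, $h=-u$, $f=(u-2)^2/2$, $\Psi(x)=-5x/2$ and $\bar u=1$. Then $\lambda_\eta=-2$ and $\bar H_u^\lambda=1+\lambda$. The only multiplier is $\lambda=-1$, which lies strictly between $\lambda_\eta$ and $0$. Theorem 2.4(iii) applies with $v_0=-1$ and gives $\gamma=\gamma_W=\gamma_Q=\frac12$.

## 6 Application

Consider the portfolio problem of [14, Section 6]:
$$
dX^u=(rX^u+\vartheta u)\,dt+\varsigma u\,dW,\qquad Y^u=\alpha^*-X^u,\qquad J(u)=\mathbb E\int_0^{\tau^u}\Big(1+\frac\varrho2u^2\Big)dt .
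$$
Here $r,\vartheta,\varrho>0$, $0<x_0<\alpha^*$, and $U=[u_-,u_+]$ with $0<u_-<u_+$. For $\tau=\tau^{\bar u}<T$, the first-order condition leads to the candidate
$$
\bar u(t)=\operatorname{proj}_U\Big(\frac{\lambda\vartheta}{\varrho}\,\mathrm e^{r(\tau-t)}\Big),\qquad \lambda=\frac{1+\varrho\,\bar u(\tau)^2/2}{r\alpha^*+\vartheta\bar u(\tau)} .\tag{6.1}
$$
The three-phase strategy computed in [14] has this form.

**Theorem 6.1.** *Every strategy satisfying (6.1) with $\tau=\tau^{\bar u}<T$ has quadratic growth for $\eta=\eta_\varepsilon$ and all small $\varepsilon$. Up to its values after $\tau$, it is the unique minimizer among all strategies whose terminal time is sufficiently close to $\tau$.*

**Proof.** Assumption 2.1 holds because $b_x,\sigma_x$ are constant. Assumption 2.2 holds because $\bar\beta\ge\vartheta u_->0$. The adjoint processes are $p=q=q_0=0$ and $p_0=\mathrm e^{r(\tau-t)}-1$. Hence
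$$
H^\lambda=\lambda\mathrm e^{r(\tau-t)}(rx+\vartheta u)-1-\tfrac\varrho2u^2 .
$$
The Lipschitz function $e+\lambda e_0=-\mathbb E[\bar H^\lambda]$ vanishes at $\tau$. Its derivative is $-\bar H^\lambda_u\,d\bar u/dt$, which is zero a.e. Thus $\lambda=\lambda_\eta$.

Except at two times at most, either $\bar u(t)$ is interior or $\bar H_u^\lambda(t)\ne0$. Assumption 2.3 therefore holds with $S=0$, and with $\Pi=1$ or $\Pi=0$ respectively. Since $H^\lambda$ is strongly concave in $u$ and maximized on $U$ at $\bar u$, identity (4.7) gives $\gamma_0\ge\varrho/2$.

Put $w(t)=\mathrm e^{r(\tau-t)}\mathbb E[y^{s,v}(t)]$. We have $F=-\theta_sH^\lambda$, and $\bar H_u^\lambda v=0$ for $v\in\mathcal V$. Consequently,
$$
Q(s,v)=\varrho\|v\|^2-2\lambda rs\int_0^\tau\eta w\,dt .
$$
On $\mathcal C$ we have $w(\tau)=-M'(s,v)=0$, so
$$
-w(t)=\int_t^\tau\mathrm e^{r(\tau-t')}\big(s\eta\bar\beta+\vartheta\,\mathbb E[v]\big)\,dt' .
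$$
Take $\eta=\eta_\varepsilon$ and use $2\int_0^\tau\eta(t)\int_t^\tau\eta(t')\,dt'dt=1$. This yields
$$
Q(s,v)\ge\varrho\|v\|^2+\lambda r\vartheta u_-s^2-2\lambda r\vartheta\,\mathrm e^{r\tau}\sqrt\varepsilon\,|s|\,\|v\| .
$$
Hence $\gamma_Q>0$ for small $\varepsilon$, and Corollary 4.4 applies. ∎

## 7 Conclusion

Under the hypotheses of Theorem 2.4, the quadratic growth constant of the mean-constrained minimum-time problem is the smaller of a Weierstrass constant and a second-variation constant. The examples show that neither can be omitted.

The test does not decide local optimality when this minimum is zero, as can happen for bang-bang controls. It also leaves open the cases where Assumption 2.3 fails, where the arrival is tangential, or where arrival at $T$ violates the additional conditions of case (iii). For targets outside the class of Remark 2.7, we have bounds on $\gamma_W$ but no pointwise formula.
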